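# A short proof of the Maingé–Moudafi theorem on equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé and Moudafi proved the strong convergence of a viscosity-type method that selects a solution of a monotone equilibrium problem among the fixed points of a demicontractive, demi-closed mapping. Their theorem assumes that such a solution exists, that the selecting operator is Lipschitz continuous and strongly monotone, that the step sizes vanish and are not summable, that the proximal parameters stay away from zero, and that the relaxation parameter is small enough. We give a short, self-contained proof of the full theorem. It consists of one inequality and one weak compactness argument, and needs no a priori bound on the iterates, no case distinction and no auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47J25, 47H09, 47J20, 90C33.

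*Key words and phrases.* Equilibrium problem, demicontractive mapping, hybrid steepest descent, variational inequality, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$S_F:=\{u\in C:\ F(u,y)\ge 0\ \text{ for all } y\in C\}.$$
Convex minimization problems and monotone variational inequalities can be put in this form [4]. The standard hypotheses on $F$ are that, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le 0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Next, let $T:\mathcal H\to\mathcal H$ have fixed point set $Fix(T)$. It is called *$\beta$-demicontractive*, where $\beta\in[0,1)$, if
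$$\langle x-Tx,x-q\rangle\ge\frac{1-\beta}{2}\,|x-Tx|^2\qquad\text{for all }x\in\mathcal H,\ q\in Fix(T).\tag{1.1}$$
It is called *demi-closed* if $z_k\rightharpoonup z$ (weak convergence) and $z_k-Tz_k\to0$ imply $Tz=z$.

To single out a point of $\Omega:=S_F\cap Fix(T)$, one takes an operator $\mathcal F:C\to\mathcal H$ such that, for some $L,\eta>0$ and all $x,y\in C$,

- (LC) $|\mathcal F(x)-\mathcal F(y)|\le L|x-y|$;
- (SM) $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\eta|x-y|^2$.

The target is the point $x_*$ determined by
$$x_*\in\Omega,\qquad\langle p-x_*,\mathcal F(x_*)\rangle\ge0\quad\text{for all }p\in\Omega.\tag{1.2}$$

Building on the viscosity scheme of Takahashi and Takahashi [12] and on Yamada's hybrid steepest descent method [14], Maingé and Moudafi [9] studied the following iteration, started at any $x_0\in\mathcal H$:
$$\left[\begin{array}{l}
u_n\in C,\qquad F(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm]
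v_n=u_n-\alpha_n\mathcal F(u_n),\\[1mm]
x_{n+1}=(1-w)v_n+wTv_n .
\end{array}\right.\tag{1.3}$$

**Theorem 1.1** ([9, Theorem 3.5]). *Assume* (A1)–(A4), (LC) *and* (SM). *Let $T$ be $\beta$-demicontractive and demi-closed, with $\Omega\neq\emptyset$. If*
$$0<w\le\tfrac{1-\beta}2,\qquad \inf_n r_n>0,\qquad \alpha_n\in[0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,$$
*then $(x_n)$ and $(u_n)$ converge in norm to the unique solution of* (1.2).

The difficulty is that $|x_n-x_*|$ need not decrease. The proof in [9] first bounds the iterates, using a contraction estimate for $I-\alpha_n\mathcal F$. It then gives two convergence arguments, according to whether $|x_n-x_*|$ is eventually monotone. The second relies on an auxiliary sequence of indices (see also [8]).

Saejung and Yotkaew [10] and He and Yang [7] later moved this kind of analysis into lemmas on real sequences. A related lemma is used in the recent finite-dimensional study [3]. General convergence theorems for sequences of quasi-nonexpansive mappings can be found in [2, 5].

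The closest argument known to us already avoids the two cases. It divides the residuals by the step size and includes them in the error term of Xu's recursion [13, Lemma 2.5]. We recall this device from work on split fixed point problems, such as [15], and do not know where it originated. On that route one bounds the iterates, proves that the upper limit of the error term is finite, examines a subsequence attaining that limit, and applies Xu's lemma.

The proof below dispenses with the bound on the iterates and with the study of that upper limit. We use only part of the strong monotonicity to obtain a contraction factor, and use another part to complete a square around
$$a=x_*-\tfrac2\eta\,\mathcal F(x_*).$$
The point of $\Omega$ nearest to $a$ is $x_*$. The resulting inequality shows that, at late steps which fail to contract up to a given tolerance, the residuals are small and $u_n$ lies in a fixed closed ball about $a$ that misses $\Omega$. If there were infinitely many such steps, this ball would supply both a weak cluster point and a contradiction.

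An anchor of this kind appears in Suzuki's reduction of viscosity methods to Halpern's iteration [11], and in its adaptation to hybrid steepest descent by Aoyama and Kimura [1]. Those reductions compare two trajectories and use nonexpansiveness, which is not available here.

The proof covers every $w\in(0,1-\beta)$, and Theorem 3.2 is stated accordingly. That range is natural in the setting of [2, 5], and we make no claim of novelty for it.

## 2. Preliminaries

From now on we assume (A1)–(A4), (LC) and (SM), that $T$ is $\beta$-demicontractive and demi-closed, that $\Omega\ne\emptyset$, and that
$$0<w<1-\beta,\qquad r_n\ge\delta>0,\qquad\alpha_n\ge0,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{H}$$
We let $(x_n),(u_n),(v_n)$ be any sequences satisfying (1.3). The facts in this section are standard (compare [4, 9, 12]). The first is Minty's reformulation of the equilibrium problem.

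**Lemma 2.1.** *A point $p\in C$ belongs to $S_F$ if and only if $F(y,p)\le0$ for all $y\in C$.*

*Proof.* Necessity follows from (A2). For sufficiency, fix $y\in C$ and put $y_t=ty+(1-t)p$ for $t\in(0,1]$. By (A1) and (A4),
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,p)\le tF(y_t,y).$$
Thus $F(y_t,y)\ge0$, and (A3) gives $F(p,y)\ge0$. □

**Remark 2.2.** The point $x_*$ and the iteration are well defined.

By Lemma 2.1 and (A4), $S_F$ is closed and convex. So is $Fix(T)$: it is the set of all $q$ that satisfy the affine inequality in (1.1) for every $x$, as one sees by taking $x=q$. Hence the metric projection $P_\Omega$ exists, and for $\mu>0$ the solutions of (1.2) are the fixed points of $P_\Omega(I-\mu\mathcal F):\Omega\to\Omega$. For small $\mu$ this map is a contraction with constant $(1-2\mu\eta+\mu^2L^2)^{1/2}$. So (1.2) has exactly one solution.

Under (A1)–(A4), the first line of (1.3) has a unique solution $u_n$ for every $x_n\in\mathcal H$ and $r_n>0$ (see [4, 6]). This ensures that the iteration can be run, and plays no part in the convergence proof.

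**Lemma 2.3.** *Suppose that $u_n\rightharpoonup p$, $x_n-u_n\to0$ and $v_n-Tv_n\to0$ along some subsequence of indices. Then $p\in\Omega$.*

*Proof.* We work along that subsequence. There $(u_n)$ is bounded, hence so is $(\mathcal F(u_n))$ by (LC). Since $\alpha_n\to0$, we get $v_n\rightharpoonup p$, and demi-closedness gives $p\in Fix(T)$.

The set $C$ is weakly closed, so $p\in C$. For $y\in C$, (A2) and (1.3) give
$$F(y,u_n)\le-F(u_n,y)\le\delta^{-1}|y-u_n|\,|u_n-x_n|\to0 .$$
By (A4), $F(y,\cdot)$ is weakly lower semicontinuous, so $F(y,p)\le0$. Lemma 2.1 now gives $p\in S_F$. □

## 3. Main convergence results

Put
$$a:=x_*-\frac2\eta\,\mathcal F(x_*),\qquad\rho:=|x_*-a|,\qquad\lambda_n:=\frac{\eta\alpha_n}2 .$$
Expanding the square, we have for every $y\in\mathcal H$
$$|y-a|^2=|y-x_*|^2+\frac4\eta\langle y-x_*,\mathcal F(x_*)\rangle+\rho^2.\tag{3.1}$$
In particular, (1.2) implies
$$|p-a|\ge\rho\qquad\text{for all }p\in\Omega.\tag{3.2}$$
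Denote the squared error and the residual by
$$\Gamma_n:=|x_n-x_*|^2,\qquad R_n:=\tfrac12|x_n-u_n|^2+w(1-\beta-w)|v_n-Tv_n|^2 .$$
Both coefficients in $R_n$ are positive.

**Lemma 3.1.** *For all sufficiently large $n$,*
$$\Gamma_{n+1}+R_n+\lambda_n|u_n-a|^2\le(1-\lambda_n)\Gamma_n+\lambda_n(1+2\lambda_n)\rho^2.\tag{3.3}$$

*Proof.* Take $n$ so large that $\lambda_n\le\frac12$ and $2\alpha_nL^2\le\eta$. We expand one square for each line of (1.3).

Since $F(u_n,x_*)\le0$, the first line with $y=x_*$ gives $\langle x_n-u_n,u_n-x_*\rangle\ge0$. Therefore
$$|u_n-x_*|^2\le\Gamma_n-|x_n-u_n|^2.\tag{3.4}$$

For the second line we use (SM) and the bound $|\mathcal F(u_n)|^2\le2L^2|u_n-x_*|^2+2|\mathcal F(x_*)|^2$, which follows from (LC):
$$\begin{aligned}
|v_n-x_*|^2&=|u_n-x_*|^2-2\alpha_n\langle u_n-x_*,\mathcal F(u_n)\rangle+\alpha_n^2|\mathcal F(u_n)|^2\\
&\le(1-2\eta\alpha_n+2\alpha_n^2L^2)|u_n-x_*|^2-2\alpha_n\langle u_n-x_*,\mathcal F(x_*)\rangle+2\alpha_n^2|\mathcal F(x_*)|^2 .
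\end{aligned}$$
The coefficient of $|u_n-x_*|^2$ is at most $1-2\lambda_n$, and the last term equals $2\lambda_n^2\rho^2$. By (3.1), the middle term equals $\lambda_n\big(|u_n-x_*|^2+\rho^2-|u_n-a|^2\big)$. Hence
$$|v_n-x_*|^2\le(1-\lambda_n)|u_n-x_*|^2-\lambda_n|u_n-a|^2+\lambda_n(1+2\lambda_n)\rho^2.\tag{3.5}$$

The third line and (1.1) give
$$\begin{aligned}
\Gamma_{n+1}&=|v_n-x_*|^2-2w\langle v_n-Tv_n,v_n-x_*\rangle+w^2|v_n-Tv_n|^2\\
&\le|v_n-x_*|^2-w(1-\beta-w)|v_n-Tv_n|^2 .
\end{aligned}\tag{3.6}$$

Substitute (3.4) into (3.5), and the result into (3.6). Since $1-\lambda_n\ge\frac12$, this yields (3.3). □

The following statement contains Theorem 1.1.

**Theorem 3.2.** *Let $F$ satisfy* (A1)–(A4) *and let $\mathcal F:C\to\mathcal H$ satisfy* (LC) *and* (SM). *Let $T:\mathcal H\to\mathcal H$ be $\beta$-demicontractive and demi-closed, with $S_F\cap Fix(T)\ne\emptyset$. If the parameters satisfy* (H), *then the sequences $(x_n)$ and $(u_n)$ in* (1.3) *converge in norm to the unique solution $x_*$ of* (1.2).

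*Proof.* Fix $\varepsilon>0$. We claim that, for all sufficiently large $n$,
$$\Gamma_{n+1}-\varepsilon\le(1-\lambda_n)(\Gamma_n-\varepsilon).\tag{3.7}$$
Suppose not. Then (3.3) shows that, for infinitely many $n$,
$$R_n+\lambda_n|u_n-a|^2<\lambda_n\big((1+2\lambda_n)\rho^2-\varepsilon\big).$$
Both terms on the left are nonnegative, and $\lambda_n\to0$. So along these indices $\lambda_n>0$,
$$R_n\to0\qquad\text{and}\qquad|u_n-a|^2<(1+2\lambda_n)\rho^2-\varepsilon .$$
In particular these $u_n$ are bounded, and a subsequence of them converges weakly to some $p$. Lemma 2.3 gives $p\in\Omega$, while weak lower semicontinuity of the norm gives $|p-a|^2\le\rho^2-\varepsilon$. This contradicts (3.2), and the claim is proved.

Choose $N$ such that (3.7) holds and $\lambda_n\le1$ for all $n\ge N$. Iterating, we get
$$\Gamma_{n+1}-\varepsilon\le(\Gamma_N-\varepsilon)\prod_{k=N}^n(1-\lambda_k).$$
The product tends to $0$ because $\sum_k\lambda_k=\infty$, so $\limsup_n\Gamma_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to x_*$. By (3.4), $u_n\to x_*$ as well. □

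**Remark 3.3.** The theorem fails at $w=1-\beta$. Take $\mathcal H=C=\mathbb R$, $F\equiv0$, $\mathcal F(x)=x-1$ and $Tx=-\frac{1+\beta}{1-\beta}\,x$. Let $\alpha_n=1/(n+2)$ for even $n$ and $\alpha_n=0$ for odd $n$, and let $r_n=1$. All the other hypotheses hold, and $x_{n+1}=-v_n$. Starting from $x_0=1$ gives $x_n=(-1)^n$.

Finally, we record the two special cases considered in [9], under the hypotheses of Theorem 3.2.

If $F\equiv0$, then $S_F=C$ and $u_n=P_Cx_n$. The sequence
$$x_{n+1}=\big((1-w)I+wT\big)(I-\alpha_n\mathcal F)P_Cx_n$$
therefore converges in norm to the solution of (1.2) with $\Omega=C\cap Fix(T)$.

If $T=I$, the update becomes $x_{n+1}=u_n-\alpha_n\mathcal F(u_n)$. Both $(x_n)$ and $(u_n)$ then converge in norm to the solution of (1.2) with $\Omega=S_F$.
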